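# SUPPORTING PRIORS AND SHARP TRADE-OFF BOUNDS FOR DECISION PROCEDURES WITH THE ATKINSON–CHURCH–HARRIS PROPERTIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns finite games against Nature, and the eight properties which Atkinson, Church and Harris [2] ask of a procedure for playing them under complete ignorance. One of these is admissibility, so every strategy selected is Bayes against some strictly positive prior distribution. We determine how evenly that prior can be spread over the states of Nature.

For $n\ge 2$ states, let

$$\pi_n=\left(\tfrac12,\tfrac14,\dots,2^{1-n},2^{1-n}\right),$$

and let $\Pi_n$ be the convex hull of the permutations of $\pi_n$. We show that every procedure with the eight properties can be forced to act on a prior as close as we please to $\pi_n$. The entropy of $\pi_n$ is less than two bits, however large $n$ may be.

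We then construct a procedure with all eight properties which never needs a prior outside $\Pi_n$. It computes a prior from the loss matrix by finitely many rational operations and comparisons, and accepts all the Bayes strategies. In particular it always accepts a pure strategy. The procedures of [2], by contrast, are defined by an infinite iteration and require randomization.

Thus $\Pi_n$ is the smallest closed convex set of priors compatible with the eight properties. The results also show exactly how far admissibility can be strengthened. One may demand that no change of strategy gain, in any state, more than $R$ times the most that it loses in any state. The least $R$ consistent with the eight properties is $2^{n-1}-1$. A polynomial in $n$ suffices if any one of three particular properties is given up.

The properties descend from those of Chernoff [4] and Milnor [7]. Other related work is discussed in Section 3.

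In more detail, a problem is a real $m\times n$ matrix $A$, where $a_{ij}$ is the loss from decision $i$ in state $j$. The loss vectors of the mixed strategies form the convex hull $C(A)$ of the rows. A *procedure* assigns to every matrix $A$, of every size, a set $Q(A)$ of optimal loss vectors. It is *single-valued* if $Q(A)$ is always one point. The simplex of priors is $\Xi_n$, and $\xi(S)=\sum_{j\in S}\xi_j$. We write $e_j$ for the unit vectors and $\mathbf 1=(1,\dots,1)$. Vectors are ordered coordinatewise.

**2. Strategies and supporting priors.** A vector $x\in C(A)$ is *admissible* if there is no other $x'\in C(A)$ with $x'\le x$. It is *essential* if it is also an extreme point of $C(A)$. Let $E(A)$ be the set of essential vectors and $H(A)$ its convex hull. The essential vectors are the extreme points of the polyhedron $C(A)+\mathbb R^n_+$, and therefore

$$C(A)+\mathbb R^n_+=H(A)+\mathbb R^n_+. \tag{1}$$

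For $m\ge2$, let $A^{-i}$ be $A$ without its $i$th row, and put

$$g_i(A)=\min_{x\in C(A^{-i})}\ \max_j\,(x_j-a_{ij}).$$

This is a continuous function of $A$. Row $i$ is *redundant* if $g_i(A)\le0$. In that case its deletion leaves the polyhedron (1) unchanged, so $E(A^{-i})=E(A)$. By (1), there is no redundant row exactly when the rows are distinct and all essential.

A vector $x\in C(A)$ is *Bayes against* $\xi$ if it minimizes $\xi\cdot x$ over $C(A)$. Every row used with positive probability in attaining $x$ is then Bayes as well. A point of a polytope is admissible if and only if it is Bayes against a strictly positive prior [1]. We say that $\Gamma\subset\Xi_n$ *supports* a procedure if, for every $A$ with $n$ columns, each point of $Q(A)$ is Bayes against some member of $\Gamma$.

For $R>0$, consider the following condition on $x$:

$$\max_j\,(x_j-x'_j)\le R\max_j\,(x'_j-x_j)\qquad\text{for all }x'\in C(A). \tag{2}$$

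This is Geoffrion's proper efficiency [6] with a specified constant, and it implies admissibility. A procedure has *trade-off bound $R$ for $n$ states* if (2) holds whenever $A$ has $n$ columns and $x\in Q(A)$.

LEMMA 1. *If $x$ is Bayes against a prior all of whose coordinates are at least $1/(1+R)$, then (2) holds. Conversely, if (2) holds, then for each $j$ the vector $x$ is Bayes against a prior with $\xi_j\ge1/(1+R)$.*

PROOF. In the first case let $L=\max_i(x'_i-x_i)$. Since $\xi\cdot(x'-x)\ge0$, we have $L\ge0$ and $\xi_j(x_j-x'_j)\le(1-\xi_j)L$, which gives (2).

Conversely, (2) implies $\max_{\lambda\in\Xi_n}(e_j+R\lambda)\cdot(x'-x)\ge0$ for every $x'\in C(A)$. By the minimax theorem one $\lambda$ serves for all $x'$. Take $\xi=(e_j+R\lambda)/(1+R)$. ∎

For $0<\beta\le\frac12$ and $n\ge1$, define

$$\Pi_n(\beta)=\{\xi\in\Xi_n:\ \xi(S)\ge\beta^{\,n-|S|}\text{ for every nonempty }S\}.$$

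By Rado's theorem [9], a prior is a mixture of permutations of $\pi_n$ if and only if, for each $k$, its $k$ smallest coordinates sum to at least the corresponding sum for $\pi_n$. That sum is $2^{k-n}$. Hence $\Pi_n(\frac12)=\Pi_n$.

**3. Restrictions imposed by the eight properties.** We restate the properties of [2] with their original numbering.

*Property 1.* $Q(A)$ is nonempty and contained in $C(A)$.

*Property 2.* Permuting the rows does not affect $Q(A)$. Permuting the columns permutes the coordinates of its points accordingly.

*Property 3.* All points of $Q(A)$ are admissible.

*Property 4.* $Q(A)$ is convex.

*Property 5.* If the map $x\mapsto\lambda x+c$, with $\lambda>0$ and $c\in\mathbb R^n$, is applied to every row, then $Q(A)$ is replaced by its image under that map.

*Property 6.* If columns which are convex combinations of the remaining columns are deleted, the new optimal set is obtained from $Q(A)$ by deleting the same coordinates.

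*Property 7.* $Q(A)$ depends only on $H(A)$, or equivalently on $E(A)$.

*Property 8.* If matrices $A_\nu$ of a fixed size converge to $A$, and $x_\nu\in Q(A_\nu)$, then all limit points of $\{x_\nu\}$ belong to $Q(A)$.

It is shown in [2] that these properties cannot be obtained by fixing a set of priors for each $n$ and accepting all the corresponding Bayes strategies. Our notion of support asks much less, since the procedure may use the loss matrix in any way to choose among those strategies. Even so, a supporting set must be large.

THEOREM 1. *Let a procedure have Properties 1–4, 6 and 8, and let $n\ge2$.*

(a) *For every $\eta>0$ there is a $(2n-1)\times n$ matrix $A$ such that any prior against which a point of $Q(A)$ is Bayes differs from $\pi_n$ by at most $\eta$ in each coordinate.*

(b) *If the procedure is single-valued, then for every prior $\xi$ sufficiently close to $\pi_n$ there is a matrix with $n$ columns whose optimal point is Bayes against $\xi$ and no other prior.*

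PROOF. For $1\le k<n$, let $b_k=e_k-e_{k+1}-\dots-e_n$. Given a prior $\xi$, put $T_k=\xi_k+\dots+\xi_n$. Then

$$T_1=1,\qquad T_{k+1}=\tfrac12(T_k-\xi\cdot b_k),\qquad \xi_k=\tfrac12(T_k+\xi\cdot b_k). \tag{3}$$

Thus the numbers $\xi\cdot b_k$ determine $\xi$, and they all vanish when $\xi=\pi_n$.

On the subspace $x_{k+1}=\dots=x_n$, let $\sigma_k$ be the linear map which exchanges the value of $x_k$ with the common value of the later coordinates. It fixes $\mathbf 1,b_1,\dots,b_{k-1}$ and sends $b_k$ to $-b_k$. If the rows of $A$ lie in this subspace and are permuted by $\sigma_k$, then

$$\sigma_kQ(A)=Q(A). \tag{4}$$

To see this, delete columns $k+2,\dots,n$ by Property 6, and apply Property 2 to the exchange of columns $k$ and $k+1$.

(a) Put $v_k^\pm=\epsilon_k(\eta\mathbf 1\pm b_k)$, where the $\epsilon_k>0$ are to be chosen in turn. Let $A_k$ be the $(2n-1)\times n$ matrix whose first $2k$ rows are $v_1^\pm,\dots,v_k^\pm$ and whose other rows are zero. Let $D_k$ be the convex hull of those $2k$ rows, with $D_0$ empty. We shall arrange that

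$$Q(A_k)\cap D_k=\varnothing. \tag{5}$$

This is true for $k=0$. Suppose it is true for $k-1$. As $\epsilon_k\to0$ we have $A_k\to A_{k-1}$. Since $D_{k-1}$ is compact, Property 8 allows us to fix $\epsilon_k>0$ so small that $Q(A_k)$ does not meet $D_{k-1}$.

Take any strategy attaining a point $x\in Q(A_k)$, and write

$$x=x^\circ+t^+v_k^++t^-v_k^-,$$

where $t^\pm$ are the probabilities of the two new rows. Transferring these probabilities to a zero row shows that $x^\circ\in C(A_k)$. By (4) and Property 4, $Q(A_k)$ contains

$$\tfrac12(x+\sigma_kx)=x^\circ+(t^++t^-)\epsilon_k\eta\mathbf 1.$$

Property 3 forces $t^+=t^-=0$. A point of $Q(A_k)\cap D_k$ would therefore lie in $D_{k-1}$, and (5) follows.

Now let $A=A_{n-1}$. By (5), every optimal strategy uses the zero row with positive probability. If an optimal point is Bayes against $\xi$, so is the zero row. Hence $\xi\cdot v_k^\pm\ge0$, that is, $|\xi\cdot b_k|\le\eta$ for all $k$. From (3) we obtain $|T_k-2^{1-k}|\le\eta$ by induction, and then $|\xi_k-2^{-k}|\le\eta$ for $k<n$. Since $\xi_n=T_n$, part (a) is proved.

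(b) By Properties 1 and 8, the optimal point is a continuous function of the matrix. Let $A(\epsilon,\theta)$ have the $2^{n-1}$ rows

$$\sum_{k<n}\pm\,\epsilon_k(b_k-\theta_k\mathbf 1).$$

First take $\theta=0$. The optimal point is uniquely of the form $\sum\tau_kb_k$, where $|\tau_k|\le\epsilon_k$ and the $\tau_k$ depend continuously on $\epsilon$.

Starting from $\epsilon=0$, make $\epsilon_1,\epsilon_2,\dots$ positive one at a time, so that after step $k$ we have $|\tau_i|<\epsilon_i$ for $i\le k$. The inequalities for $i<k$ persist if $\epsilon_k$ is small, and $\tau_k=0$ at step $k$ by (4).

At the end, the optimal point is in the relative interior of the parallelotope $C(A(\epsilon,0))$. For small $\theta$ the vectors $b_k-\theta_k\mathbf 1$ remain linearly independent, so by continuity the same is true for $A(\epsilon,\theta)$. A relative interior point is Bayes against $\xi'$ exactly when $\xi'\cdot b_k=\theta_k$ for all $k$. Taking $\theta_k=\xi\cdot b_k$ and using (3) gives (b). ∎

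The stakes $\epsilon_k$ depend on the procedure and may decrease very rapidly. The theorem concerns priors and ratios of gains to losses, and gives no lower bound on the size of the gains.

The halving mechanism has a precedent in the work of Berriaud and Wattenhofer [3] on weighting points of a metric space. They show that symmetry, together with continuity when points merge, forces weights near $\frac12,\frac14,\frac18,\frac18$ on a certain four-point set. A decision procedure is not assumed to supply weights or to select a single point. The rows $v_k^\pm$ serve to extract a prior from it.

The closest earlier constructions are those of Milnor [7] and of [2], which repeatedly relax the minimax regret criterion, and Efron's extension [5] of the latter to closed bounded convex $S$-games. The procedures of [2] are single-valued, so by Property 2 they must randomize already on the $2\times2$ identity matrix. No bound on their supporting priors is given there. Nehring [8] obtains, from different axioms, a rule which compromises among priors in a way that depends on the available acts. We know of no earlier procedure with all eight properties which always accepts a pure strategy.

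**4. Procedures which meet the restrictions.** The construction has two stages. We first weight the essential rows, and then use these weights to measure distances between columns. At each stage we delete one row or column, solve the smaller problem, and average over the possible deletions. The coefficients are inverse distances, as in Shepard's interpolation [10], so that nearly redundant objects are deleted first.

Define a probability measure $\mu_A$ on $\mathbb R^n$, depending only on $E(A)$, by recursion on the size of $E(A)$. If $E(A)$ is one point, $\mu_A$ is the unit mass there. Otherwise replace $A$ by a matrix listing each essential vector once, and set

$$\mu_A=\frac{\sum_i g_i(A)^{-1}\mu_{A^{-i}}}{\sum_i g_i(A)^{-1}}. \tag{6}$$

LEMMA 2. *The support of $\mu_A$ is $E(A)$. If $A_\nu\to A$, then $\mu_{A_\nu}\to\mu_A$ weakly.*

PROOF. Deleting a row cannot make another row redundant. The first assertion therefore follows from (6) by induction.

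For the second we use induction on $m$, the case $m=1$ being clear. It is enough to show that every subsequence has a further subsequence with the required limit. We may thus suppose either that a fixed row $i$ is redundant in every $A_\nu$, or that no $A_\nu$ has a redundant row.

In the first case row $i$ is redundant in $A$, and $\mu_{A_\nu}=\mu_{A_\nu^{-i}}\to\mu_{A^{-i}}=\mu_A$.

In the second case (6) applies to each $A_\nu$. If $A$ has no redundant row, we pass to the limit term by term. Otherwise $g_i(A_\nu)\to0$ exactly for the redundant rows of $A$, so the normalized coefficients of all other rows tend to zero. For each redundant row, $\mu_{A_\nu^{-i}}\to\mu_{A^{-i}}=\mu_A$. ∎

Fix $0<\beta\le\frac12$, and let

$$\varphi(s,h)=\tfrac12s+\left(\tfrac12-\beta\right)\sqrt{s^2+h^2}.$$

To each polytope $Y$ in a Euclidean space we attach a function $F_Y$ on that space. If $Y=\{y\}$, then $F_Y(w)=y\cdot w$.

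Suppose $Y$ has vertices $y_1,\dots,y_k$, with $k\ge2$. Let $Y_j$ be the convex hull of the vertices other than $y_j$, and let $z_j$ be the point of $Y_j$ nearest to $y_j$. Put $u_j=y_j-z_j$ and $p_j=|u_j|^{-1}/\sum_i|u_i|^{-1}$. Define

$$F_Y(w)=\sum_{j=1}^kp_j\left[F_{Y_j}(w)+\beta^{k-2}\varphi(u_j\cdot w,|u_j|)\right]. \tag{7}$$

If $Y$ is the convex hull of any list of points $y_j$, the recursion shows that $F_Y(w)$ is determined by the numbers $y_i\cdot y_j$ and $y_j\cdot w$. It also shows that $F_{\lambda Y}=\lambda F_Y$ for $\lambda>0$. The other facts we need about $F_Y$ do not involve decision problems, and are proved in the appendix as Theorems A and B.

Given $A$, let $\bar x$ and $V$ be the mean and covariance matrix of $\mu_A$. Let $y_1,\dots,y_n$ be the columns of the positive semidefinite square root $V^{1/2}$, and let $Y$ be their convex hull. By Lemma 2, the affine hull of $E(A)$ consists of the points $x=\bar x+V^{1/2}w$. For such a point,

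$$y_i\cdot y_j=V_{ij},\qquad y_j\cdot w=x_j-\bar x_j. \tag{8}$$

Hence $G_A(x)=F_Y(w)$ does not depend on the choice of $w$. We define

$$Q_\beta(A)=\{x\in H(A):\ G_A(x)\le G_A(x')\text{ for all }x'\in H(A)\}.$$

By Theorem A and the mean value theorem, any two points $x,x'$ of the affine hull satisfy

$$G_A(x')-G_A(x)=\xi\cdot(x'-x)\qquad\text{for some }\xi\in\Pi_n(\beta). \tag{9}$$

LEMMA 3. *$Q_\beta$ is supported by $\Pi_n(\beta)$ and has Properties 1, 3 and 4. It is single-valued if $\beta<\frac12$.*

PROOF. By Theorem A, $G_A$ is continuous and convex, which gives Properties 1 and 4.

Let $x=\bar x+V^{1/2}w$ be a minimizer, and write $\nabla F_Y(w)=\sum\xi_jy_j$ with $\xi\in\Pi_n(\beta)$. By (8), the derivative of $G_A$ at $x$ toward $x'\in H(A)$ is $\xi\cdot(x'-x)$, so this number is nonnegative. By (1), $x$ is Bayes against $\xi$ in $C(A)$. Since $\xi$ is strictly positive, $x$ is admissible.

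Two distinct admissible points cannot differ by a multiple of $\mathbf 1$. If $\beta<\frac12$, Theorem A and (8) show that $G_A$ is strictly convex on the segment joining two distinct minimizers, which is impossible. ∎

LEMMA 4. *$Q_\beta$ has Properties 2, 5, 6 and 7.*

PROOF. The construction uses only $E(A)$ and treats the coordinates symmetrically. This gives Properties 7 and 2.

The map $x\mapsto\lambda x+c$ multiplies every $g_i$ by $\lambda$. It therefore carries $\mu_A$ to the measure of the new problem and replaces $Y$ by $\lambda Y$. The values of $G_A$ at corresponding points are multiplied by $\lambda$, which gives Property 5.

For Property 6 it suffices to consider a matrix $A'$ obtained by applying $Lx=(x,\lambda\cdot x)$ to each row of $A$, where now $\lambda\in\Xi_n$. The map $L$ is linear and injective, and preserves $\max_j(x_j-x'_j)$. It therefore preserves every $g_i$ in the recursion, and carries $E(A)$ and $\mu_A$ to $E(A')$ and $\mu_{A'}$.

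In the new problem $x_{n+1}-\sum_{j\le n}\lambda_jx_j$ has variance zero, so $y'_{n+1}=\sum_{j\le n}\lambda_jy'_j$. Thus $Y'$ is the convex hull of $y'_1,\dots,y'_n$. For these points the numbers (8) at $Lx$ are those of the old problem at $x$. Hence $G_{A'}(Lx)=G_A(x)$, and $Q_\beta(A')=LQ_\beta(A)$. ∎

LEMMA 5. *$Q_\beta$ has Property 8.*

PROOF. Let $A_\nu\to A$, $x_\nu\in Q_\beta(A_\nu)$ and $x_\nu\to x$. Then $x\in C(A)$. The measures $\mu_{A_\nu}$ have uniformly bounded supports, so Lemma 2 gives $\bar x_\nu\to\bar x$ and $V_\nu^{1/2}\to V^{1/2}$. It also shows that each point of $E(A)$ is a limit of points of $E(A_\nu)$. Thus each $z\in H(A)$ is the limit of a sequence $z_\nu\in H(A_\nu)$.

For any such sequence,

$$G_{A_\nu}(z_\nu)\to G_A(z). \tag{10}$$

Indeed, write $z=\bar x+V^{1/2}w$ and put $z'_\nu=\bar x_\nu+V_\nu^{1/2}w$. Theorem B gives $G_{A_\nu}(z'_\nu)\to G_A(z)$. Since $z_\nu-z'_\nu\to0$, (9) then gives (10).

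By (1), choose $x'\in H(A)$ with $x'\le x$, and let $x'_\nu\in H(A_\nu)$ tend to $x'$. For $z$ and $z_\nu$ as above,

$$G_{A_\nu}(z_\nu)\ge G_{A_\nu}(x_\nu)=G_{A_\nu}(x'_\nu)+\xi^{(\nu)}\cdot(x_\nu-x'_\nu)$$

with $\xi^{(\nu)}\in\Pi_n(\beta)$. All coordinates of $\xi^{(\nu)}$ are at least $\beta^{n-1}$. In the limit,

$$G_A(z)\ge G_A(x')+\beta^{n-1}\sum_j(x_j-x'_j).$$

Taking $z=x'$ shows that $x=x'$. The inequality for general $z$ then says that $x\in Q_\beta(A)$. ∎

LEMMA 6. *$Q_{1/2}(A)$ is the set of all points of $C(A)$ which are Bayes against one prior $\xi(A)\in\Pi_n(\frac12)$. Such a prior can be found from $A$ by finitely many rational operations and comparisons.*

PROOF. When $\beta=\frac12$, $F_Y$ is linear, so $G_A(x)=\xi\cdot(x-\bar x)$ for one $\xi\in\Pi_n(\frac12)$. All Bayes points for $\xi$ are admissible, and so lie in $H(A)$ by (1). This proves the first assertion.

The $g_i$ are values of linear programs, so $\mu_A$ and $V$ can be computed as stated. The proof of Theorem A builds $\xi$ from the coefficients of the nearest points $z_j$ and from the numbers $p_j$. The coefficients minimize a convex quadratic form, with matrix $V$, over a simplex. Once their support is specified, the optimality conditions are linear equations and inequalities, and there are finitely many supports. Hence the coefficients and the squared lengths $|u_j|^2$ are obtained rationally.

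The numbers $p_j$ as first defined involve square roots. **For $\beta=\frac12$ we therefore define the procedure with $p_j=|u_j|^{-2}/\sum_i|u_i|^{-2}$ in (7).** All the other proofs apply to either choice. They use only that the $p_j$ are positive, sum to one, depend continuously and symmetrically on the ratios of the $|u_i|$, and satisfy $p_j\to0$ when $|u_i|/|u_j|\to0$ for some $i$. ∎

The preceding lemmas together prove the following.

THEOREM 2. *For each $0<\beta\le\frac12$, the procedure $Q_\beta$ has Properties 1–8 and is supported by $\Pi_n(\beta)$ for every $n$. For $\beta<\frac12$ it is single-valued. For $\beta=\frac12$ it accepts exactly the Bayes strategies for a prior computed from $A$ by finitely many rational operations and comparisons, and so always accepts a pure strategy.*

We make no claim that the number of operations is polynomial. Theorems 1 and 2 match exactly.

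THEOREM 3. *Let $n\ge2$, let $\Gamma\subset\Xi_n$ be closed and convex, and consider procedures with Properties 1–8.*

(a) *$\Gamma$ supports such a procedure if and only if $\Pi_n\subset\Gamma$. There is such a procedure with trade-off bound $R$ for $n$ states if and only if $R\ge2^{n-1}-1$.*

(b) *$\Gamma$ supports a single-valued such procedure if and only if $\Pi_n$ lies in the interior of $\Gamma$ relative to the hyperplane $\sum\xi_j=1$. There is a single-valued such procedure with trade-off bound $R$ for $n$ states if and only if $R>2^{n-1}-1$.*

PROOF. (a) By Theorem 1(a), a closed supporting set contains $\pi_n$. By Property 2 it contains all permutations of $\pi_n$, and if convex it contains $\Pi_n$. Theorem 1(a) and Lemma 1 also give $1/(1+R)\le2^{1-n}+\eta$ for every $\eta>0$. The procedure $Q_{1/2}$, together with Lemma 1, proves both converses.

(b) By Theorem 1(b) and Property 2, every permutation of $\pi_n$ is interior to $\Gamma$, and the interior is convex. Taking $\xi_n<2^{1-n}$ in Theorem 1(b) and applying Lemma 1 gives $R>2^{n-1}-1$.

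Conversely, the compact sets $\Pi_n(\beta)$ decrease to $\Pi_n$ as $\beta\uparrow\frac12$. So $Q_\beta$ meets either requirement when $\beta<\frac12$ is close enough to $\frac12$. ∎

**5. The effect of omitting a property.** Property 1 is needed for the question to have content, and a trade-off bound is itself a strengthening of Property 3. Of the other six properties, exactly three are responsible for the exponential growth.

THEOREM 4. *Let $n\ge2$, and require seven of the eight properties. If the one omitted is Property 2, 5 or 7, the least trade-off bound for $n$ states is still $2^{n-1}-1$. If it is Property 6 or 8, the bound $n-1$ can be achieved. If it is Property 4, the bound $n^2(n+1)$ can be achieved.*

PROOF. Theorem 1 did not use Properties 5 and 7. Without Property 6, the Bayes procedure for the uniform prior has the other properties ([2], Theorem 1), and has bound $n-1$ by Lemma 1. Three cases remain.

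*Omission of Property 2.* Fix a procedure with the other properties. Let $P(k,c)$ be the assertion that, for some matrix $B$ with $k$ columns and some $j$, no point of $Q(B)$ is Bayes against a prior with $\xi_j\ge c$. Clearly $P(1,c)$ holds for $c>1$. We show that $P(k,c)$ implies $P(k+1,\frac12(1+N^{-1})c)$ for every positive even $N$.

Append to $B$ a copy of column $j$. Let $B(\epsilon)$ have the rows

$$a+\epsilon\left[(1-t)^2e_j+t^2e_{k+1}\right],$$

where $a$ runs through the rows of the enlarged matrix and $t$ through $0,1/N,\dots,1$. By Properties 6 and 7, no point of $Q(B(0))$ is Bayes against a prior with $\xi_j+\xi_{k+1}\ge c$. By Property 8 and compactness, the same holds for $B(\epsilon)$ with some $\epsilon>0$.

When $\xi_j+\xi_{k+1}>0$, a Bayes row of $B(\epsilon)$ has $t$ as near as possible to $\xi_j/(\xi_j+\xi_{k+1})$. A relative interior point of the convex set $Q(B(\epsilon))$ is Bayes against a strictly positive prior $\xi^\circ$, and then the whole set is Bayes against $\xi^\circ$.

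Suppose $\xi^\circ_j\le\xi^\circ_{k+1}$. Then optimal strategies use only rows with $t\le\frac12$. Any prior against which an optimal point is Bayes must therefore satisfy

$$\xi_j\le\tfrac12(1+N^{-1})(\xi_j+\xi_{k+1})<\tfrac12(1+N^{-1})c.$$

In the opposite case the same argument applies to coordinate $k+1$.

Thus $P(n,c)$ holds for all $c>2^{1-n}$, and Lemma 1 gives $R\ge2^{n-1}-1$.

*Omission of Property 4.* For a polytope $Y$ with $k$ vertices, let $c_k(Y)$ be the mean of the vertices. For $1\le l<k$, let $c_l(Y)=\sum_jp_jc_l(Y_j)$, in the notation of (7). Put $\alpha_l=1/(l(l+1))$ and

$$M(Y)=\bigcap_{l\le k}\left[\alpha_lc_l(Y)+(1-\alpha_l)Y\right].$$

This set is nonempty, because $c_l(Y)\in Y$ and $\sum_{l\le k}\alpha_l<1$. With $y_j$ and $Y$ as in (8), let $Q(A)$ consist of the points of $H(A)$ which are Bayes against some $\xi$ with $\sum\xi_jy_j\in M(Y)$.

Property 1 follows from (1). By (8), the Bayes points in $H(A)$ depend on $\xi$ only through $\sum\xi_jy_j$. Since $M$ commutes with isometries and dilations, Properties 2, 5, 6 and 7 follow as in Lemma 4.

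Each point of $M(Y)$ is a mixture of the vertices in which every weight is at least $1/(k^2(k+1))$, and $k\le n$. For $x,x'\in H(A)$, the largest and smallest of the numbers $x'_j-x_j=y_j\cdot(w'-w)$ are attained at vertices. The computation in Lemma 1, applied to the vertices, gives (2) with $R=n^2(n+1)$ for $x\in Q(A)$ and $x'\in H(A)$. By (1) it holds for all $x'\in C(A)$. This also gives Property 3.

For Property 8, let $A_\nu\to A$, and pass to a subsequence along which the optimal points and their priors converge to $x$ and $\xi$. Then $x$ is Bayes against $\xi$. By the second part of Theorem B, $\sum\xi_jy_j\in M(Y)$. Inequality (2) passes to the limit, so $x$ is admissible and lies in $H(A)$. Hence $x\in Q(A)$.

*Omission of Property 8.* In the last construction replace $M(Y)$ by $\{c_k(Y)\}$. Then $Q(A)$ is a face of $H(A)$, so Property 4 holds. Every vertex has weight $1/k$, so the same arguments give the bound $n-1$ and Properties 1–3 and 5–7. ∎

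## APPENDIX: A RECURSION ON CONVEX POLYTOPES

Here $y_1,\dots,y_n$ are arbitrary points of a Euclidean space, not necessarily distinct, and $Y$ is their convex hull.

THEOREM A. *$F_Y$ is convex and differentiable, and for each $w$ there is a $\xi\in\Pi_n(\beta)$ with $\nabla F_Y(w)=\sum\xi_jy_j$. If $\beta=\frac12$, $F_Y$ is linear. If $\beta<\frac12$, it is strictly convex along every direction $v$ for which the numbers $y_j\cdot v$ are not all equal.*

PROOF. For $h>0$, the function $\varphi(\cdot,h)$ is convex and differentiable, with derivative in $[\beta,1-\beta]$. It is linear if $\beta=\frac12$ and strictly convex otherwise. Convexity, differentiability and linearity thus follow from (7).

Strict convexity along $v$ is immediate when $Y$ has two vertices. When it has more, some $Y_j$ retains two vertices with different values of $y\cdot v$, and induction applies.

For the gradient we first show that, for $n\ge2$,

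$$\xi\in\Pi_{n-1}(\beta),\quad\lambda\in\Xi_{n-1},\quad\beta^{n-1}\le t\le(1-\beta)\beta^{n-2}\quad\Longrightarrow\quad(\xi-t\lambda,\,t)\in\Pi_n(\beta). \tag{A.1}$$

The new vector has sum one and gives $\{n\}$ mass at least $\beta^{n-1}$. Let $S\subset\{1,\dots,n-1\}$ have $s\ge1$ elements. Its new mass is at least

$$\xi(S)-t\ge\beta^{n-1-s}-(1-\beta)\beta^{n-2}\ge\beta^{n-s}.$$

The new mass of $S\cup\{n\}$ is at least $\xi(S)\ge\beta^{n-(s+1)}$. This proves (A.1).

Now use induction on $n$, the case $n=1$ being trivial. Suppose one point is a convex combination of the others, say $y_n=\sum_{j<n}\lambda_jy_j$. Represent the gradient by means of the first $n-1$ points, and apply (A.1) with $t=\beta^{n-1}$. The vector represented does not change.

Otherwise the $n$ points are the vertices of $Y$. The $j$th bracket in (7) has gradient $\nabla F_{Y_j}(w)+t(y_j-z_j)$, with $t$ in the range of (A.1). Take for $\lambda$ coefficients expressing $z_j$ as a mixture of the other vertices. By induction and (A.1), this gradient has a representation of the required kind. Since $\Pi_n(\beta)$ is convex, so does the average of these gradients. ∎

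THEOREM B. *Let $y_j^\nu\to y_j$ for $1\le j\le n$, and let $Y^\nu$ be the convex hull of the $y_j^\nu$. Then $F_{Y^\nu}(w)\to F_Y(w)$ for every $w$. Moreover, if $Y$ has at least $l$ vertices, then so does $Y^\nu$ for large $\nu$, and $c_l(Y^\nu)\to c_l(Y)$.*

PROOF. We use induction on $n$, the case $n=1$ being clear. As in Lemma 2, we may pass to subsequences.

If a fixed member of the list lies in the convex hull of the others for every $\nu$, the same holds in the limit. We delete it and apply the inductive hypothesis.

We may therefore suppose that every $Y^\nu$ has $n$ vertices. Let $Y_j$ be the convex hull of the $y_i$ with $i\ne j$, let $z_j$ be its nearest point to $y_j$, and put $u_j=y_j-z_j$. By compactness and the uniqueness of nearest points, $u_j^\nu\to u_j$. By induction, the $j$th bracket in (7) for $Y^\nu$ tends to

$$F_{Y_j}(w)+\beta^{n-2}\varphi(u_j\cdot w,|u_j|). \tag{A.2}$$

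If no $u_j$ is zero, then $Y$ has $n$ vertices and (7) passes to the limit term by term. Otherwise $p_j^\nu\to0$ for each $j$ with $u_j\ne0$. For each $j$ with $u_j=0$ we have $Y_j=Y$, so (A.2) equals $F_Y(w)$. This proves the first assertion.

If, along a subsequence, $Y^\nu$ were generated by a fixed set of fewer than $l$ members of the list, then $Y$ would be also. So $c_l(Y^\nu)$ is defined for large $\nu$.

Its convergence follows by the same induction, starting at $n=l$, where it is the mean of the list. For $n>l$ we again reduce to the case in which every $Y^\nu$ has $n$ vertices. If no $u_j$ is zero, each $Y_j$ has $n-1\ge l$ vertices and all terms converge. Otherwise the terms with $u_j\ne0$ are bounded and have coefficients tending to zero, while for $u_j=0$ we have $c_l(Y_j^\nu)\to c_l(Y)$. ∎
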